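# Converse Gradient Dominance and the Cost of Discretizing a Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract—** Gradient dominance is a standard sufficient condition for a gradient flow to converge at a given rate. We ask whether it is also necessary, and how much of a continuous-time rate survives discretization when the rate is all that is known. For cost functions with Lipschitz Hessian, we show that a uniform rate for the gradient flow, or for the $q$-rescaled gradient flow with $q<3$, forces a dimension-free gradient dominance inequality. In particular, a uniform rate $t^{-\delta}$ with $\delta>3$ is equivalent to the Polyak-Łojasiewicz inequality on sublevel sets, and so is uniform finite-time convergence for $2<q<3$. We then determine, up to logarithmic factors, the cost of reaching $\varepsilon$-optimality when the gradient flow has rate $t^{-\delta}$ with $1\le\delta<3$. It is $\varepsilon^{1-4/\delta}$ for explicit Runge-Kutta solvers with bounded steps, $\varepsilon^{1-7/(2\delta)}$ for deterministic gradient-based methods, and $\varepsilon^{1-3/\delta}$ for randomized methods using derivatives of any order.

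## I. Introduction

A common way to design an optimization algorithm is to prove a rate for an ordinary differential equation (ODE) and then hand the ODE to a numerical solver [1]–[3]. Romero, Benosman, and Pappas [1] formulated the second step as a problem in its own right. One is given a class $\mathcal{KL}$ bound $V(x(t))\le\alpha(V(x(0)),t)$ on the suboptimality $V$ of a possibly nonconvex function, and one seeks the tightest bound available in discrete time. Their approach is to track the trajectory. From a rate $t^{-\delta}$ and a solver of order $\nu$, it yields $\mathcal O(\varepsilon^{-\frac1\delta-\frac1\nu(1+\frac1\delta)})$ steps, which approaches the continuous-time cost $\varepsilon^{-1/\delta}$ as $\nu$ grows. For the rescaled gradient flow [4], they obtain the continuous-time bound from gradient dominance.

In this work, we reverse the last implication and ask: *what does the $\mathcal{KL}$ bound itself say about the cost function?*

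The closest earlier work is by De Sa et al. [5]. They turn a rate for the gradient flow into a Lyapunov potential, and they obtain rates for gradient descent under additional regularity assumptions on that potential. They also note that $V(x(t))\le V(x(0))\mathrm e^{-\mu t}$ is equivalent to the Polyak-Łojasiewicz (PL) inequality; see [6] for a discrete analogue. That equivalence uses the tightness of the bound at $t=0$. A general $\mathcal{KL}$ bound allows a trajectory to stall for a long time and recover later, so it cannot be differentiated in this way. Bolte et al. [7] characterize Łojasiewicz inequalities through the lengths of gradient curves, rather than their duration.

Our main contributions are as follows. First, for functions with Lipschitz Hessian, we bound the gradient from below using only the time that the flow needs to reduce the suboptimality (Theorem 1). This gives converses to the gradient dominance results in [1]. It also shows that Euler's method converges linearly whenever the gradient flow has a uniform rate $t^{-\delta}$ with $\delta>3$.

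Second, for functions with Lipschitz gradient and Hessian, we answer the question of [1] for the gradient flow with rate $t^{-\delta}$, $1\le\delta<3$. The upper and lower bounds agree up to logarithmic factors (Theorems 2 and 3).

| Type of method | Optimal number of queries, $1\le\delta<3$ | Attains $\mathcal O(\varepsilon^{-1/\delta})$, for $\delta\ge1$, if and only if |
|---|---|---|
| Explicit Runge-Kutta, bounded steps | $\tilde\Theta(\varepsilon^{1-4/\delta})$ | $\delta\ge3$ |
| Deterministic, gradient-based | $\tilde\Theta(\varepsilon^{1-7/(2\delta)})$ | $\delta\ge5/2$ |
| Randomized, all derivatives | $\tilde\Theta(\varepsilon^{1-3/\delta})$ | $\delta\ge2$ |

The first line is attained by Euler's method. On this class, raising the order of the solver therefore does not improve the exponent.

The upper bounds combine Theorem 1 with known methods for finding stationary points [8], [9]. The lower bounds use chains of hidden coordinates, as in [10], [11]. The insertion of quadratic blocks into such a chain comes from [12] and from Zhou's sharp lower bound [13]. Those results concern stationarity and impose no rate on the gradient flow. The new difficulty here is that the flow must converge quickly from *every* initial point, while algorithms still have to traverse the chain.

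### Structure of the paper

Section II states the problem. Section III proves the converse theorem and the upper bounds. Section IV proves the lower bounds, with two propositions deferred to the Appendix. Section V lists what remains open.

## II. Problem Formulation

Let $f:\mathbb R^n\to\mathbb R$ attain its minimum $f^\star$, and let $V=f-f^\star$. For $q>1$, the $q$-rescaled gradient flow ($q$-RGF) is

$$\dot x=-\frac{\nabla f(x)}{\|\nabla f(x)\|^{\frac{q-2}{q-1}}},\tag{1}$$

with right-hand side zero at stationary points. The case $q=2$ is the gradient flow. We say that $f$ is *gradient dominated of order $p$* on a set if $\|\nabla f\|\ge cV^{\frac{p-1}{p}}$ there, for some $c>0$. The PL inequality is the case $p=2$.

**Example 1** (Rates from gradient dominance [1, Prop. 3])**.** Along (1) we have $\dot V=-\|\nabla f\|^{\frac q{q-1}}$. Gradient dominance of order $p$ therefore gives finite-time convergence for $q>p$ and exponential convergence for $q=p$. For $q<p$ it gives the rate $t^{-\delta}$, where $1+\frac1\delta=\frac{p-1}{p}\cdot\frac q{q-1}$.

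**Assumption 1** (Regularity)**.** The function $f$ is twice differentiable and $\nabla^2f$ is $M$-Lipschitz, with $M>0$.

**Definition 1.** The class $\mathcal F_\delta(A)$ consists of the functions, in any dimension, that satisfy Assumption 1 with $M=1$, have $\|\nabla^2f\|\le1$, and obey

$$V(x(t))\le A\,\big(1+V(x(0))\big)\,t^{-\delta},\qquad t>0,\tag{2}$$

along every solution of the gradient flow.

Since $V$ is non-increasing along the flow, (2) is the $\mathcal{KL}$ bound with $\alpha(v,t)=\min\{v,A(1+v)t^{-\delta}\}$.

**Definition 2** (Methods)**.** A method knows $n,\delta,A,\varepsilon$ and starts from a point $x_0$ with $V(x_0)\le1$. Its output counts as a query. We consider three types.

- **(RK)** A fixed explicit Runge-Kutta scheme, with weights summing to one, is applied to the gradient flow. The step sizes lie in $(0,\bar h]$ for a fixed $\bar h$ and may be chosen adaptively and randomly. Each step starts from $x_0$ or from the endpoint of an earlier step. The queries are the stage points and the endpoints.
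- **(G)** A deterministic algorithm queries $(f,\nabla f)$ at arbitrary points.
- **(L)** A randomized algorithm queries a *local* oracle [10], meaning one that gives the same answer for two functions that agree near the query point. Derivatives of every order are thus allowed.

**Problem 1.** Determine what gradient dominance follows from a uniform rate for (1). For each type of method, determine how many queries are needed to reach $V\le\varepsilon$ on all of $\mathcal F_\delta(A)$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line and never depend on the dimension.

## III. From Continuous-Time Convergence to Gradient Dominance

### A. Preliminaries: Slow Trajectories

The trajectory through a point with small gradient need not be slow, because negative curvature can accelerate it. However, some nearby trajectory is always slow. We find it by the classical Lyapunov-Perron method, which needs no spectral gap on a finite interval.

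**Lemma 1.** *Suppose that Assumption 1 holds. Let $g=\|\nabla f(\bar x)\|>0$ and let $T>0$ satisfy $MgT^2\le\frac14$. Then some solution of the gradient flow satisfies*

$$\|x(t)-\bar x\|\le2gT,\qquad|f(x(t))-f(\bar x)|\le3g^2T,\qquad 0\le t\le T.$$

*Proof.* Let $H=\nabla^2f(\bar x)$, and let $P_+$ and $P_-$ be its spectral projections for the non-negative and the negative eigenvalues. Let $b(\xi)=\nabla f(\bar x+\xi)-H\xi$. On the ball $\|\xi\|\le2gT$, we have $\|b\|\le g+2Mg^2T^2\le2g$, and $b$ is $2MgT$-Lipschitz. Consider the equation

$$\xi(t)=-\int_0^t\mathrm e^{-(t-s)H}P_+b(\xi(s))\,ds+\int_t^T\mathrm e^{-(t-s)H}P_-b(\xi(s))\,ds.$$

Both kernels have norm at most one. The right-hand side therefore maps continuous curves in the ball to such curves, and it contracts the supremum norm by the factor $2MgT^2\le\frac12$. Its fixed point satisfies $\dot\xi=-H\xi-b(\xi)$, so $x=\bar x+\xi$ solves the gradient flow.

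By Taylor's theorem,

$$\big|f(\bar x+\xi)-f(\bar x)-\tfrac12\langle H\xi,\xi\rangle\big|\le2g^2T+\tfrac43Mg^3T^3\le3g^2T.$$

Now $\xi(0)$ lies in the range of $P_-$, and $\xi(T)$ lies in the range of $P_+$. Hence $f(x(0))\le f(\bar x)+3g^2T$ and $f(x(T))\ge f(\bar x)-3g^2T$. Since $f(x(t))$ is non-increasing, the claim follows. ■

### B. Main results

**Theorem 1** (Converse gradient dominance)**.** *Suppose that Assumption 1 holds and that $1<q<3$. Let $v,\tau>0$, and suppose that every solution of (1) on $[0,\tau]$ with $V(x(0))\le2v$ satisfies $V(x(\tau))\le v/2$. Then every $x$ with $V(x)=v$ satisfies*

$$\|\nabla f(x)\|\ge c_q\min\Big\{(v/\tau)^{\frac{q-1}q},\ (M\tau^2)^{-\frac{q-1}{3-q}}\Big\},\tag{3}$$

*where $c_q>0$ depends only on $q$.*

*Proof.* Let $\mathcal S=\{x:|V(x)-v|\le v/4\}$. By hypothesis, no solution of (1) stays in $\mathcal S$ for time $\tau$. In particular, $\mathcal S$ contains no stationary point.

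Let $a=\frac{q-2}{q-1}$ and $T(g)=2\cdot4^{|a|}\tau g^{-a}$. Note that

$$1-2a=\tfrac{3-q}{q-1}>0,\qquad1-a>0,\qquad2-a=\tfrac q{q-1}>1.$$

Suppose that (3) fails at a point $x_0$ with $V(x_0)=v$, and let $g_0=\|\nabla f(x_0)\|$. If $c_q$ is small enough, then all $g\in(0,g_0]$ satisfy

$$MgT(g)^2\le\tfrac14,\qquad3g^2T(g)\le\frac v8\cdot\frac g{g_0}.\tag{4}$$

We construct points $x_k$ with $g_k:=\|\nabla f(x_k)\|\le2^{-k}g_0$ and $|V(x_k)-v|\le\frac v8\sum_{0\le j<k}2^{-j}$.

Given $x_k$, apply Lemma 1 at $x_k$ with $T=T(g_k)$. By (4), the resulting trajectory stays in $\mathcal S$. It also satisfies $\int_0^T\|\nabla f\|^2dt\le6g_k^2T$, so $\|\nabla f\|\le4g_k$ on at least half of $[0,T]$. If we had $\|\nabla f\|\ge g_k/2$ along the whole trajectory, then

$$\int_0^T\|\nabla f(x(t))\|^a\,dt\ge\frac T2\,4^{-|a|}g_k^a=\tau.$$

The time change $ds=\|\nabla f\|^a\,dt$ would then give a solution of (1) that stays in $\mathcal S$ for time $\tau$, which is impossible. The trajectory therefore contains a point $x_{k+1}$ with $g_{k+1}<g_k/2$, and (4) gives the required bound on $V(x_{k+1})$.

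Finally, $\|x_{k+1}-x_k\|\le2g_kT(g_k)$ is summable, since $1-a>0$. Thus $x_k$ converges to a stationary point in $\mathcal S$, a contradiction. ■

The next elementary fact shows that gradient dominance of any order below 3 improves itself. It is in the spirit of the link between the PL inequality and the Hessian at minimizers studied in [14].

**Proposition 1.** *Suppose that Assumption 1 holds and that $\|\nabla f\|\ge\gamma V^\theta$ on $\{V\le\bar v\}$, where $\gamma>0$ and $0<\theta<\frac23$. Then the PL inequality holds on $\{V\le\bar v\}$, with a constant depending only on $\gamma,\theta,M,\bar v$.*

*Proof.* Let $x^\star$ be any minimizer and let $H=\nabla^2f(x^\star)\succeq0$. Let $\mu>0$ be an eigenvalue of $H$, with unit eigenvector $e$. At the point $x^\star+\frac\mu Me$, Taylor's theorem gives

$$\frac{\mu^3}{3M^2}\le V\le\frac{2\mu^3}{3M^2},\qquad\|\nabla f\|\le\frac{3\mu^2}{2M}.$$

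So either $\frac{2\mu^3}{3M^2}>\bar v$ or $\frac{3\mu^2}{2M}\ge\gamma\big(\frac{\mu^3}{3M^2}\big)^\theta$. Since $3\theta<2$, both cases give $\mu\ge\mu_0$ for some $\mu_0(\gamma,\theta,M,\bar v)>0$.

Now let $0<V(x)=v\le\bar v$. Along the gradient flow from $x$, we have Łojasiewicz's estimate $-\frac d{dt}V^{1-\theta}\ge(1-\theta)\gamma\|\dot x\|$. The flow therefore converges to a minimizer $x^\star$, and $\xi=x-x^\star$ satisfies $\|\xi\|\le Cv^{1-\theta}$. As $v\to0$, it follows that $\|\xi\|^3=o(v)$ and $\|\xi\|^2=o(\sqrt v)$. Hence, for $v$ below some $v_1(\gamma,\theta,M,\bar v)$,

$$\langle H\xi,\xi\rangle\ge2v-\tfrac M3\|\xi\|^3\ge v,\qquad\|\nabla f(x)\|\ge\sqrt{\mu_0\langle H\xi,\xi\rangle}-\tfrac M2\|\xi\|^2\ge\tfrac12\sqrt{\mu_0v}.$$

For $v\in[v_1,\bar v]$, the hypothesis already gives the claim. ■

We say that a property holds *on sublevel sets* if, for each $\bar v$, it holds on $\{V\le\bar v\}$, or for all solutions starting there, with constants that may depend on $\bar v$.

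**Corollary 1.** *Under Assumption 1, the following properties on sublevel sets are equivalent:*

1. *the PL inequality;*
2. *exponential decay of $V$ along the gradient flow;*
3. *$V(x(t))=\mathcal O(t^{-\delta})$ along the gradient flow, for some $\delta>3$;*
4. *$V$ reaches zero in bounded time along the $q$-RGF, for some (equivalently, every) $q\in(2,3)$.*

*Further, for each $q\in(1,3)$, the $q$-RGF has the rate $\mathcal O\big(t^{-\frac{3(q-1)}{3-q}}\big)$ on sublevel sets if and only if $f$ is gradient dominated of order 3 on sublevel sets.*

*Proof.* Example 1 gives every implication from gradient dominance to a rate, and 2 clearly implies 3.

Under property 3, Theorem 1 with $q=2$ and $\tau=Cv^{-1/\delta}$ gives $\|\nabla f\|\ge cV^{\theta}$ on sublevel sets, with

$$\theta=\max\Big\{\frac12+\frac1{2\delta},\ \frac2\delta\Big\}.\tag{5}$$

Under property 4, we may take $\tau$ constant, which gives the exponent $\frac{q-1}q$. In both cases the exponent is below $\frac23$, so Proposition 1 yields property 1.

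For the last claim, take $\tau=Cv^{-\frac{3-q}{3(q-1)}}$. Both terms in (3) are then multiples of $v^{2/3}$. ■

**Remark 1.** The function $|x|^3$ violates the PL inequality. Its gradient flow has the rate $t^{-3}$, and its $q$-RGF converges in finite time for every $q>3$. The number 3 is thus sharp in properties 3 and 4.

**Theorem 2** (Upper bounds)**.** *Let $f\in\mathcal F_\delta(A)$ and $V(x_0)\le1$. If $\delta>3$, then Euler's method with $h=1$ reaches $V\le\varepsilon$ in $\mathcal O(\log\frac1\varepsilon)$ steps. If $0<\delta\le3$, then $V\le\varepsilon$ is reached with*

- *$\mathcal O(\varepsilon^{1-4/\delta})$ steps of Euler's method with $h=1$;*
- *$\mathcal O(\varepsilon^{1-7/(2\delta)})$ queries by a method of type (G);*
- *$\mathcal O(\varepsilon^{1-3/\delta}+\log\frac1\varepsilon)$ queries by a deterministic method that uses Hessians.*

*The hidden constants depend only on $\delta$ and $A$.*

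*Proof.* Apply Theorem 1 with $q=2$ and $\tau=(2A(1+2v)/v)^{1/\delta}$. With $\theta$ as in (5), we obtain

$$\|\nabla f\|\ge c\min\{1,V\}^\theta\quad\text{on }\mathbb R^n.\tag{6}$$

An Euler step decreases $V$ by at least $\frac12\|\nabla f\|^2$. For $\delta>3$, Proposition 1 therefore gives linear convergence.

For $\delta\le3$, we have $\theta=2/\delta$. Let $v\le1$ and $\gamma=c'v^{2/\delta}\le1$, with $c'$ small. By (6), every point with $\|\nabla f\|\le\gamma$ has $V\le v/2$. Starting from $V\le v$, such a point is found with

- $\mathcal O(1+v\gamma^{-2})$ Euler steps;
- $\mathcal O(\gamma^{-1/4}+v\gamma^{-7/4})$ gradient queries by restarted accelerated gradient descent [8, Thm. 1];
- $\mathcal O(1+v\gamma^{-3/2})$ steps of the cubically regularized Newton method [9, Thm. 1].

These three bounds hold for every function that is bounded below and has 1-Lipschitz gradient and Hessian. Here they are $\mathcal O(v^{1-4/\delta})$, $\mathcal O(v^{1-7/(2\delta)})$, and $\mathcal O(v^{1-3/\delta})$. Summing over $v=1,\frac12,\frac14,\dots$ down to $\varepsilon$ proves the claim. ■

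## IV. Matching Lower Bounds

Let $\rho=\frac4\delta-1$, $\frac7{2\delta}-1$, and $\frac3\delta-1$ for the types (RK), (G), and (L), respectively.

**Theorem 3** (Lower bounds)**.** *There is an absolute constant $A_0$ with the following property. Let $A\ge A_0$, $1\le\delta<3$, and $0<\varepsilon\le\varepsilon_0$. For every method in Definition 2, there is a function $f\in\mathcal F_\delta(A)$, with a unique stationary point and $V(0)\le1$, such that the following holds with probability greater than $\frac12$. When the method starts at $x_0=0$, none of its first*

$$c\,\varepsilon^{-\rho}/\log^6(1/\varepsilon)$$

*queries satisfies $V\le\varepsilon$. The constants $c,\varepsilon_0>0$ depend only on $\delta$ and, for type (RK), on the scheme and $\bar h$.*

### A. The hard function

The function is a chain of $J$ links. Link $i$ consists of a *line* $\zeta_i$, a scalar *clock* $z_i$, and a vector $y_i$. Each clock starts the next one through a line. As $z_i$ advances, $y_i$ is first contracted, then pushed in a hidden direction $u$ by a very narrow bump, and finally amplified. This releases a variable $w$, which carries the state to the minimizer. The exact flow needs only one link to do this, whereas an algorithm misses the bumps and has to traverse every link.

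Fix the following smooth functions.

- $S$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and $0\le S'\le2$.
- $\varphi$ takes values in $[0,4]$, with $0\le\varphi'\le1$, $\varphi'=1$ on $[-1,1]$, and $\varphi'=0$ outside $[-2,2]$. We write $\varphi_b(t)=b\,\varphi(t/b)$.
- $\varrho$ is non-decreasing, with $\varrho(t)=2t$ for $t\le2$ and $\varrho(t)=5$ for $t\ge3$.

A line is specified by a matrix $\Lambda$ and two unit vectors $r_0,r_1$. The *short* line has dimension one and $\Lambda=r_0=r_1=1$; in this case we set $m=0$. The *long* line has dimension $3m$ and $\Lambda=I+m^2\mathcal L$, where $\mathcal L$ is the Laplacian of a path with $3m$ nodes. Its vectors $r_0$ and $r_1$ are the normalized indicators of the first and the last $m$ nodes.

Write $x=(\xi,y_1,\dots,y_J)\in(\mathbb R^d)^{J+1}$. The entries of $\zeta_1,z_1,\dots,\zeta_J,z_J,w$ are the inner products of $\xi$ with the members of an orthonormal family, called the *frame*. The remaining data are scalars $\sigma,K,R>0$, a unit vector $u\in\mathbb R^d$, and a position $s\in[4K,4K+1]$. Define

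$$\psi(t)=S(t/K-1),\qquad\chi(x)=1-S\big(\|x\|/(60R)-1\big),$$

$$\beta(z)=\int_0^z(t-1)S(t-1)\big(1-S(t/K-5)\big)dt,\qquad\eta(w)=\int_0^wS(t-1)\,R\varrho(t/R)\,dt.$$

With the convention $z_0\equiv2K$, let

$$\begin{aligned}B_0&=\sum_{i=1}^J\Big[150K\psi(z_{i-1})\,\varphi_{200K}(\langle r_0,\zeta_i\rangle)+4\psi(\langle r_1,\zeta_i\rangle)\,\varphi_{5K}(z_i)\\&\qquad\qquad+\beta(z_i)+S(z_i-4K-2)\,\varphi_{16}(\|y_i\|^2)\Big],\\\Theta&=S\Big(\psi(z_J)+\sum_{i=1}^JS(\langle u,y_i\rangle-1)\Big),\\B&=B_0+\sigma^3\sum_{i=1}^JS'\Big(\frac{z_i-s}\sigma\Big)\varphi(\langle u,y_i\rangle)+4\Theta\,\varphi_3(w),\\\Pi&=\chi\cdot\big[\eta(w)+(1-S(w/R-1))B\big].\end{aligned}$$

Let $Q$ be the symmetric matrix with $\langle x,Qx\rangle=\|x\|^2+\sum_i\langle\zeta_i,(\Lambda-I)\zeta_i\rangle$. It satisfies $I\preceq Q\preceq(1+4m^2)I$. The hard function $F$ and its *decoy* $F_0$ are

$$F=\tfrac12\langle x,Qx\rangle-\Pi,\qquad F_0=\tfrac12\langle x,Qx\rangle-\chi B_0.$$

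Call $x$ *quiet* if $\|x\|>120R$, or if

$$w<1,\qquad z_J<1,\qquad\langle u,y_i\rangle<1\ \text{ and }\ z_i\notin[s,s+\sigma]\ \text{ for all }i.$$

The quiet points form an open set on which $F=F_0$. Write $W=F-\inf F$.

**Proposition 2** (The flow is fast)**.** *There are absolute constants $\sigma_0,C_0,C_1$ such that the following holds whenever $\sigma\le\sigma_0$, $K\ge C_0\log(J/\sigma)$, and $R=C_1K\sqrt J$.*

*(a) $0\le\Pi\le601R^2$, $\|\nabla\Pi\|\le30R$, and $\|\nabla^2\Pi\|,\|\nabla^3\Pi\|\le C$. The same bounds hold for $\chi B_0$.*

*(b) $F$ has a unique stationary point $x^\star$, which is its minimizer. We have $\|x^\star\|=5R$ and $-13R^2\le F(x^\star)\le-5R^2$. At quiet points, $W\ge4R^2$.*

*(c) Every solution of the gradient flow of $F$ halves $W$ within time $10K$.*

Part (a) has the immediate consequences

$$\langle x,Qx\rangle\ge(60R)^2\ \Rightarrow\ \|\nabla F\|\ge\tfrac12\|Qx\|,\qquad\|x\|\ge60R\ \Rightarrow\ \langle\nabla F,x\rangle\ge\tfrac12\|x\|^2.\tag{7}$$

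**Proposition 3** (Methods are slow)**.** *In the setting of Proposition 2, let a method start at $0$ and make $N$ queries to $F$, where $NJ\sigma\le\frac18$. Assume one of the following:*

- *the type is (L), the lines are short, and $N\le J$;*
- *the type is (G), the lines are long, and $N\le Jm$;*
- *the type is (RK), the lines are short, the steps are at most $h_1\le c$, and $N\le cJ/h_1$, where $c$ depends only on the scheme.*

*Then there are $d$, a frame, $u$, and $s$ for which all queries are quiet with probability greater than $\frac12$. In the (RK) case, all queries always lie in the ball of radius $60R$.*

### B. Proof of Theorem 3

*1) Scaling.* Let $\kappa$ be a small absolute constant, and set

$$K=8C_0\log\tfrac1\varepsilon,\qquad\lambda=K\varepsilon^{1/\delta},\qquad\sigma=\varepsilon^6,\qquad J=\Big\lceil\frac\varepsilon{\kappa C_1^2K^2\lambda^3}\Big\rceil.$$

For type (G), use long lines with $m=\lfloor\lambda^{-1/2}\rfloor$. For the other types, use short lines. Since $1\le\delta<3$, for small $\varepsilon$ we have

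$$\lambda\le1,\qquad J\asymp\varepsilon^{1-3/\delta}K^{-5},\qquad J\le\varepsilon^{-2},\qquad\varepsilon\le\kappa\lambda^3R^2\le2\varepsilon.$$

In particular, Proposition 2 applies. Let $P(t)=t^3/(1+t)$ for $t\ge0$ and $P(t)=0$ otherwise. Define

$$f(x)=\kappa\big[\lambda^3F(x/\lambda)+P(\|x\|-120R\lambda)\big].$$

For $t>0$, we have $0\le P'\le\min\{2t,3t^2\}$, $0\le P''\le\min\{2,6t\}$, and $|P'''|\le6$. So the radial term has a bounded and Lipschitz Hessian, with absolute constants. Since $\lambda m^2\le1$, we can fix $\kappa$ so that $\|\nabla^2f\|\le1$ and $M=1$.

With $X=x/\lambda$, we have $V=\kappa(\lambda^3W(X)+P)$. Thus $V(0)\le26\varepsilon\le1$, while $V\ge4\varepsilon$ whenever $X$ is quiet.

*2) The flow below the level $v_0=2000\kappa\lambda^3R^2$.* If $V\le v_0$, then $\frac12\|X\|^2\le2601R^2$, so $\|X\|<120R$. Hence $X$ follows the gradient flow of $F$, slowed by the factor $\kappa\lambda$. It follows that $V$ halves within every period of length

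$$T_0=\frac{10K}{\kappa\lambda}=\frac{10}\kappa\,\varepsilon^{-1/\delta}.$$

*3) The flow above $v_0$.* We claim that

$$\|\nabla f\|^2\ge c\min\{V^{1+1/\delta},V\}\qquad\text{whenever }V>v_0.\tag{8}$$

At such a point, $\|X\|>120R$ or $W>2000R^2$. Since $W\le\frac12\langle X,QX\rangle+13R^2$, both cases give $\langle X,QX\rangle\ge(60R)^2$ and $W\le\langle X,QX\rangle$. Let $E=\lambda^3\langle X,QX\rangle$, so that $V\le\kappa(E+P)$. By (7), the gradients of the two terms of $f$ have a non-negative inner product, and

$$\|\nabla f\|^2\ge\kappa^2\Big(\frac{E^2}{4\|x\|^2}+P'^2\Big).$$

If $P\ge E$, then (8) follows from $P'^2\ge c\min\{P^{4/3},P\}$ and $1+\frac1\delta\ge\frac43$.

If $P<E$, then $\|x\|^2\le C(\lambda^2R^2+E^{2/3}+E)$. Since $E\ge\varepsilon$ and $\delta\ge1$, we also have $\lambda^2R^2\le C\varepsilon^{1-1/\delta}\le CE^{1-1/\delta}$. Because $1-\frac1\delta\le\frac23\le1$, this gives $\|x\|^2\le C\max\{E^{1-1/\delta},E\}$, and (8) follows again.

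*4) Membership in $\mathcal F_\delta(A)$.* Integrating (8) gives

$$V(x(t/2))\le\max\{v_0,\ C(1+V(x(0)))\,t^{-\delta}\}.$$

If $V(x(t/2))\le v_0$, then step 2 gives

$$V(x(t))\le2v_0\,2^{-t/(2T_0)}\le Cv_0T_0^\delta\,t^{-\delta}\le Ct^{-\delta}.$$

Hence (2) holds with an absolute constant $A_0$. In particular, the only stationary point of $f$ is its minimizer $\lambda x^\star$.

*5) Counting queries.* The radial term is known, so a method of type (G) or (L) for $f$ is a method of the same type for $F$. A Runge-Kutta step $h$ on $f$ is a step $\kappa\lambda h$ on $F$, as long as the queries satisfy $\|X\|<120R$. Proposition 3 with $h_1=\kappa\lambda\bar h$ guarantees this for small $\varepsilon$.

For $N\le\varepsilon^{-3}$, we have $NJ\sigma\le\varepsilon\le\frac18$. Proposition 3 therefore gives the lower bounds

$$cJ/h_1\asymp\varepsilon^{1-\frac4\delta}K^{-6},\qquad Jm\asymp\varepsilon^{1-\frac7{2\delta}}K^{-\frac{11}2},\qquad J\asymp\varepsilon^{1-\frac3\delta}K^{-5}$$

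for the types (RK), (G), and (L), respectively. ■

**Remark 2.** For $1\le\delta<3$ and $A\ge A_0$, the exponent $2/\delta$ in (6) cannot be lowered, since Euler's method would then beat Theorem 3. Also, $\frac4\delta-1$ exceeds the exponent $\frac1\delta+\frac1\nu(1+\frac1\delta)$ of [1] once $\nu>\frac{\delta+1}{3-\delta}$. For such $\nu$, an estimate of that form cannot hold with a constant that is uniform over $\mathcal F_\delta(A)$. This class places no bound on derivatives beyond the third.

## V. Conclusion and Future Work

For a function with Lipschitz Hessian, a convergence rate that holds from every initial point already implies a gradient dominance inequality. This lets us pass from continuous to discrete time without following any trajectory. For the gradient flow, the passage loses nothing when $\delta\ge3$. When $1\le\delta<3$, the resulting bounds are optimal up to logarithmic factors for each of the three types of methods.

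Several questions remain. The hard functions depend on $\varepsilon$ and have large dimension, and the logarithmic factors are undetermined. The lower bound for gradient-based methods is proved only for deterministic ones; the techniques of [15] may remove this restriction. Finally, we have not determined the optimal exponents for $\delta<1$, or for classes that also bound higher derivatives.

## Appendix

### A. Proof of Proposition 2

We fix $C_1$ and $\sigma_0\le\frac12$ first, and then take $C_0$ large. This makes $K$ exceed any prescribed multiple of $1+\log R+\log\frac1\sigma$.

*1) Derivative bounds.* Every summand of $B_0$, and every bump term, has size $\mathcal O(K^2)$, gradient $\mathcal O(K)$, and second and third derivatives $\mathcal O(1)$. Each involves boundedly many of the blocks $\zeta_i,z_i,y_i$, and each block appears in boundedly many summands.

The argument $\Sigma$ of $S$ in $\Theta$ is a sum of non-negative functions of orthonormal coordinates, each with bounded second and third derivatives. Every such function $g$ satisfies $g'^2\le2\|g''\|_\infty\,g$, so $\|\nabla\Sigma\|^2\le C\Sigma$. Since the derivatives of $S$ vanish for $\Sigma\ge1$, the first three derivatives of $\Theta$ are bounded by absolute constants.

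Consequently, $\|\nabla^2B\|,\|\nabla^3B\|\le C$, and we can fix $C_1\ge3$ so that

$$0\le B\le R^2/4,\qquad\|\nabla B\|\le R.$$

The same bounds hold for $B_0$.

We have $0\le\eta'\le5R$, and $\eta'',\eta'''$ are bounded. For $\|x\|\le120R$, the bracket in $\Pi$ therefore lies in $[0,601R^2]$ and has gradient at most $7R$. Also, $\|\nabla\chi\|\le\frac1{30R}$, and the $k$-th derivatives of both cutoffs are $\mathcal O(R^{-k})$. The product rule gives (a), and hence (7).

By (7), every trajectory enters the ball $\|x\|\le60R$ and stays there. In steps 2–5, we consider a trajectory that starts in this ball, where $\chi=1$. We first show that $w\ge3$ at some time in $[0,7K]$. Suppose otherwise, so that $\Pi=\eta+B$ throughout this interval. Steps 2–4 take place within it.

*2) Each line transmits its signal.* Let $k(t)=\langle r_1,\mathrm e^{-t\Lambda}r_0\rangle$. We claim that

$$k\ge0,\qquad\int_0^3k(t)\,dt\ge\tfrac1{50}.\tag{9}$$

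This is clear for the short line. For the long line, $\mathrm e^{-t\Lambda}$ has non-negative entries. The smallest positive eigenvalue of $m^2\mathcal L$ is $4m^2\sin^2\frac\pi{6m}\ge1$. Separating the constant eigenvector gives $k(t)\ge\frac13\mathrm e^{-t}-\mathrm e^{-2t}$, whose integral over $[2,3]$ exceeds $\frac1{50}$.

The equations for the lines and the clocks are

$$\dot\zeta_i=-\Lambda\zeta_i+150K\psi(z_{i-1})\,\varphi_{200K}'(\langle r_0,\zeta_i\rangle)\,r_0+a_i(t)\,r_1,$$

$$\dot z_i=-\big(z_i-\beta'(z_i)\big)+4\psi(\langle r_1,\zeta_i\rangle)\,\varphi_{5K}'(z_i)+b_i(t).$$

Here $0\le a_i\le160$. The term $b_i$ collects the remaining derivatives with respect to $z_i$. It vanishes for $z_i\le K$ and is at most $C$ for $z_i\ge2K$. Only the bump contributes negatively to it, by $\mathcal O(\sigma^2)$, so $b_i\ge-1$ if $\sigma_0$ is small. Moreover, $z-\beta'(z)$ equals $z$ for $z\le0$ and lies in $[0,2]$ for $z\in[0,5K]$. Hence, for an absolute constant $C_2\ge1$,

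$$\dot z_i\ge-3\ \text{ when }z_i\in[0,5K],\qquad\dot z_i\le C_2\ \text{ when }z_i\in[2K,5K].$$

Let $t_0=\log(60R)\le K$. We have $\dot z_i\ge-z_i$ when $z_i\le0$, and $\dot w\ge-w$. So for $t\ge t_0$,

$$z_i\ge-1,\qquad w\ge-1,\qquad\|\zeta_i\|\le1+150K+160\le200K.$$

Suppose that $t\ge t_0+3$ and that $z_{i-1}\ge2K$ on $[t-3,t]$. In the variation of constants formula for $\langle r_1,\zeta_i(t)\rangle$, all forcing terms contribute non-negatively. By (9), $\langle r_1,\zeta_i(t)\rangle\ge3K-1\ge2K$. Under this supposition, therefore,

$$\dot z_i(t)\ge-2+4-1=1\quad\text{whenever }z_i(t)\le5K.\tag{10}$$

*3) One clock runs its full course.* Let $j\ge1$ be the first index with $z_j(t_0)<3K$, and set $j=J+1$ if there is none. For $1\le i<j$, we have $z_i\ge3K-9\ge2K$ on $[t_0,t_0+3]$. By (10) and induction on $i$, it follows that $z_i\ge2K$ for all $t\ge t_0$. If $j=J+1$, this already gives $\Theta=1$ from time $t_0$ on.

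Otherwise, (10) applies to $z_j$ for all $t\ge t_0+3$. Let $t_1$ and $t_2$ be the first times after $t_0$ at which $z_j$ equals $4K$ and $4K+2$. Then

$$t_0+3\le t_0+K/C_2\le t_1\le t_0+4K+4,\qquad t_2\le t_1+2,$$

and $z_j\ge4K+3$ from time $t_2+1$ on.

*4) The bump releases $w$.* Still assuming $j\le J$, write $y_j=y^\parallel u+y^\perp$ with $y^\perp\perp u$. Then

$$\dot y^\perp=\omega y^\perp,\qquad\dot y^\parallel\ge\omega y^\parallel+\sigma^3S'\Big(\frac{z_j-s}\sigma\Big)\varphi'(y^\parallel),$$

where $\omega=-1+2S(z_j-4K-2)\,\varphi_{16}'(\|y_j\|^2)\in[-1,1]$.

On $[t_0,t_2]$, we have $\omega=-1$. Let $\vartheta=\sigma^4/(20C_2)$. Since $60R\,\mathrm e^{-K/C_2}\le\vartheta$, we have $\|y^\perp\|\le\vartheta$ and $y^\parallel\ge-\vartheta$ on $[t_1,t_2]$. During this interval, $z_j$ crosses $[s,s+\sigma]$ with speed in $[1,C_2]$. If $y^\parallel\le1$ throughout the interval, then $\varphi'(y^\parallel)=1$ there, and

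$$y^\parallel(t_2)\ge-\vartheta+\mathrm e^{-2}\sigma^4/C_2\ge\vartheta.$$

Otherwise, $y^\parallel(t_2)\ge\mathrm e^{-2}\ge\vartheta$. In both cases, $y^\parallel\ge\|y^\perp\|$ at time $t_2$, and the differential relations above preserve this inequality.

We also have $y^\parallel(t_2+1)\ge\vartheta/\mathrm e$. From time $t_2+1$ on, $y^\parallel\le2$ implies $\|y_j\|^2\le8$, hence $\omega=1$ and $\dot y^\parallel\ge y^\parallel$. It follows that $y^\parallel\ge2$, and so $\Theta=1$, from time $t_2+K$ on.

For every value of $j$, we have thus shown that $\Theta=1$ from time $t_0+5K+6$ on. From then on, $\dot w\ge4-w\ge1$ for $w\in[-1,3]$. So $w$ reaches $3$ by time $t_0+5K+10\le7K$, which contradicts our supposition.

*5) Convergence.* For $w\in[3,2R]$, we have $\eta'=2w$. The cutoff $1-S(w/R-1)$ subtracts at most $R/2$ from $\dot w$, and only when $w\in[R,2R]$. Hence $\dot w\ge w/2$ on $[3,2R]$ and $\dot w\ge R$ on $[2R,3R]$. It follows that $w\ge3R$ from time $8K$ on.

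Let $x^\star$ be $5R$ times the frame vector of $w$. In the part of the ball where $w\ge3R$,

$$F(x)=F(x^\star)+\tfrac12\langle x-x^\star,Q(x-x^\star)\rangle.$$

So the trajectory converges to $x^\star$, and $F-F(x^\star)$ has been halved by time $8K+1$.

*6) Conclusion.* Every trajectory converges to $x^\star$, so $x^\star$ is the unique stationary point and the minimizer. We have $F(x^\star)=\frac{25}2R^2-\eta(5R)$ and $18R^2-4\le\eta(5R)\le25R^2$, which gives the stated range for $F(x^\star)$. At quiet points, $F\ge-R^2/4$. This proves (b).

Outside the ball, $W\le\langle x,Qx\rangle\le\|Qx\|^2$, so $\|\nabla F\|^2\ge W/4$ by (7). Within time 3, a trajectory therefore either halves $W$ or enters the ball. Since $8K+4\le10K$, this proves (c). ■

### B. Proof of Proposition 3

We first run the method on the decoy $F_0$. The decoy does not depend on $u$, on $s$, or on the frame vector of $w$. We show that, for large $d$, the rest of the frame can be chosen, possibly at random, so that with probability at least $\frac78$,

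$$\text{every query with }\|x\|\le120R\text{ has }z_J<1.\tag{11}$$

*1) Type (L).* Write $(\xi_1,\dots,\xi_{2J})=(\zeta_1,z_1,\dots,\zeta_J,z_J)$, and choose the corresponding orthonormal vectors $e_1,\dots,e_{2J}$ uniformly at random. Obtain $F^{(k)}$ from $F_0$ by replacing $\xi_l$ with $0$ in $B_0$ for all $l>k$. Then $F^{(k)}$ depends only on $e_1,\dots,e_k$. It agrees with $F_0$ near $x$ if $\|x\|>120R$, or if $\xi_l<1$ for all $l\ge k$.

Consider the run in which query $k$ is answered using $F^{(k)}$. That query is determined by the random seed and $e_1,\dots,e_{k-1}$. Given these, each $e_l$ with $l\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-2J$. By Chebyshev's inequality, the query has $\|x\|\le120R$ and $\xi_l\ge1$ with probability at most $(120R)^2/(d-2J)$. For large $d$, none of these at most $2J^2$ events occurs, with probability at least $\frac78$. In that case, the run coincides with the run on $F_0$, and (11) holds.

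*2) Type (G).* Let $\mathbf c=(\zeta_1,z_1,\dots,\zeta_J,z_J)$. We can write $F_0=\Psi(\mathbf c,y_1,\dots,y_J,\|x\|^2)$ with $\Psi$ independent of the frame. Let $E_0=\{0\}$. For $k=(i-1)m+l$ with $1\le l\le m$, let $E_k$ be the coordinate subspace spanned by the lines and clocks before link $i$, together with the first $m+l$ nodes of $\zeta_i$.

If $\mathbf c\in E_k$, then $\langle r_1,\zeta_i\rangle=0$, and $z_i$ and all later coordinates vanish. Since $\Lambda$ is tridiagonal and $r_0$ is supported on the first $m$ nodes,

$$\mathbf c\in E_k\ \Rightarrow\ \nabla_{\mathbf c}\Psi\in E_{k+1},\qquad0\le k<Jm.$$

We choose the frame during the run. When query $k$ is made, choose the frame vectors for the new coordinates of $E_k$ orthogonal to the earlier ones and to the $\xi$-parts of queries $1,\dots,k$. At the end, choose the remaining vectors orthogonal to the earlier ones and to the $\xi$-parts of all queries. Then query $k$ has $\mathbf c\in E_{k-1}$, so its value and gradient depend only on vectors that have already been chosen. The answers are thus consistent with the final frame, and $z_J=0$ at every query.

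*3) Type (RK).* Fix any frame. Here $Q=I$, so the Hessians of $F$ and $F_0$ are bounded by an absolute constant. For small $h_1$, the stages of a step of size $h$ from $x$ lie within $Ch\|\nabla F(x)\|$ of $x$. The endpoint is $x-h\nabla F(x)+\mathcal O(h^2\|\nabla F(x)\|)$, so the step does not increase $F$. All endpoints therefore lie in $\{F\le0\}\subset\{\|x\|\le35R\}$, and all queries lie in the ball of radius $60R$. The same argument applies to $F_0$.

In this ball, $\partial_{\zeta_i}F_0=0$ when $\zeta_i=0$ and $z_{i-1}\le1$. Also, $\partial_{z_i}F_0=z_i-4\psi(\zeta_i)$ when $|z_i|\le1$. Let $k_i$ be the index of the first query with $|z_i|\ge1$, and let $k_0=0$. Then $\zeta_i=z_i=0$ at all queries up to index $k_{i-1}$. From there until index $k_i$, each query raises the running maximum of $|z_i|$ by at most $Ch_1$. Hence $k_i\ge k_{i-1}+1/(Ch_1)$, and $k_J\ge J/(Ch_1)>N$. This proves (11).

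*4) Hiding the remaining data.* Given the rest of the frame, choose three objects independently of the run on $F_0$: $s$ uniform in $[4K,4K+1]$, $u$ uniform on the unit sphere, and the frame vector of $w$ uniform among the unit vectors orthogonal to the rest of the frame.

Some query has some $z_i\in[s,s+\sigma]$ with probability at most $NJ\sigma\le\frac18$. By Chebyshev's inequality, some query with $\|x\|\le120R$ has $w\ge1$ or some $\langle u,y_i\rangle\ge1$ with probability at most

$$\frac{2N(120R)^2}{d-(3m+2)J},$$

which is below $\frac18$ for large $d$.

Together with (11), all queries of the run on $F_0$ are quiet with probability at least $\frac58$. Since $F=F_0$ near quiet points, the run on $F$ is then the same run. Averaging over the frame, $u$, and $s$ gives one fixed choice for which this probability is at least $\frac58$. ■
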